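# Nearest-Neighbor Recovery by Density-Reweighted Entropic Optimal Transport: When Estimated Densities Beat Exact Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Density-reweighted Entropic Optimal Transport (EOT) aligns two datasets after dividing out their sampling densities. It is evaluated by whether the largest entries of the plan are the true nearest neighbors, a property its convergence theory does not address. We study this property for two samples of size $n$ from translated copies of a closed $d$-dimensional manifold, with regularization $\varepsilon\le1/\log n$. With the exact densities, the fraction of recovered neighbors tends to zero on every curve and every surface. For $d\ge3$, it tends to one if and only if $n^{-2/d}\ll\varepsilon\ll n^{-1/(2d)}$, provided a curvature potential is nonconstant. Estimated densities do better. On surfaces, the leave-one-out kernel estimator attains an explicit positive limit, and counting each point as half a neighbor of itself raises the limit to one. On curves, a spacing estimator also attains one. The proofs rest on a deterministic first-order expansion of the entropic map that is uniform in $\varepsilon$.

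## 1 Introduction

Dataset alignment usually ends with a short list of counterparts for each observation. EOT produces these lists from the largest entries of a transport plan, but unequal sampling densities can distort them. Li, Kluger and Landa [1] remove this distortion by reweighting.

Let $\mathbf X=\{x_i\}_{i=1}^n$ and $\mathbf Y=\{y_j\}_{j=1}^n$ be point clouds in $\mathbb R^D$, with density estimates $\hat f_i$ and $\hat g_j$. Let $a_i\propto1/\hat f_i$ and $b_j\propto1/\hat g_j$ be probability weights. Up to a global constant, the plan of [1] at full discounting ($\theta=1$) is determined by

$$W_{ij}=\alpha_i e^{-|x_i-y_j|^2/\varepsilon}\beta_j,\qquad \sum_j b_jW_{ij}=1,\qquad \sum_i a_iW_{ij}=1.\tag{1}$$

The method is tested in [1] on translated copies of one manifold. For a connected manifold, the score used there is

$$R_k(\mathbf X,\mathbf Y)=\frac1{nk}\sum_{i=1}^n|\mathrm{Top}_k(i)\cap \mathrm{NN}_k(x_i)|,\qquad \overline{R_k}=\tfrac12\big(R_k(\mathbf X,\mathbf Y)+R_k(\mathbf Y,\mathbf X)\big).$$

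Here $\mathrm{Top}_k(i)$ indexes the $k$ largest entries of row $i$, and $\mathrm{NN}_k(x_i)$ indexes the $k$ points of $\mathbf Y$ nearest to $x_i$ once the translation is undone.

The theorems of [1] give entrywise convergence of $W$ at fixed $\varepsilon$. The score depends on something finer: the order of the entries among points at distance $n^{-1/d}$ from each other. We ask when $\overline{R_k}\to1$, and whether knowing the densities helps.

**Our Contribution**

**A critical dimension for exact densities.** If the true densities are supplied, then $\overline{R_k}\to0$ for $d\le2$. For $d\ge3$ we find the exact window of regularizations in which $\overline{R_k}\to1$, with no logarithmic loss at either end (Theorem 3.2).

**Recovery below the critical dimension.** Suitable estimated densities give $\overline{R_k}\to1$ in every dimension (Theorems 3.4 and 3.5). An estimate responds to the chance fluctuations of the sample and cancels them, which the true density cannot do. Reweighting is therefore useful even without a density mismatch: for two *uniform* samples of a surface, it raises the limiting score of standard EOT from zero to one.

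**A linearization that is uniform in $\varepsilon$.** We compute the first-order response of the entropic map to arbitrary discretizations of the volume measure. The only requirement is that their Wasserstein error be small compared with $\sqrt\varepsilon$ (Theorem 3.1).

## 2 Related Work

**Stability and Statistics of EOT.** At fixed $\varepsilon$, entropic potentials and maps are differentiable in the marginals [2, 3]. Divol, Niles-Weed and Pooladian [4] prove Lipschitz bounds in $W_2$, which are uniform in $\varepsilon$ under Hessian bounds. Our Lemma A.2 adapts their symmetrized-entropy argument. A Lipschitz bound cannot decide our question, since the $W_2$ error of $n$ points is at least of the order of their spacing. Theorem 3.1 identifies the term of that order.

Mordant [5] obtains central limit theorems with vanishing regularization on convex domains. His two-measure result concerns $d>4$ and $n^{-2/(d+2)}\ll\varepsilon\ll n^{-2/(d+4)}$. Leung, Okada and Wong [6] show, for $d>4$, that the coupling density can be estimated with uniform consistency exactly when $\varepsilon\gg n^{-2/d}$. These works do not treat ranks or estimated weights.

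**Random Matching.** The special role of dimension two goes back to Ajtai, Komlós and Tusnády [7]. For very small $\varepsilon$ we use the heat smoothing and Poisson-equation approximation developed for unregularized matching in [8, 9, 10].

**Estimated Weights.** Delyon and Portier [11] showed that dividing by a kernel estimate, rather than the true density, accelerates Monte Carlo integration. The same cancellation drives Theorem 3.4, and our self-weight is a constant version of their variance correction. Our weights on curves are the random trapezoidal rule of [12].

**Manifold Learning.** We use the Gaussian kernel expansion of Coifman and Lafon [13]. Expansions of doubly stochastic scaling functions appear in [14, 15]. We prove the version we need.

## 3 Nearest-Neighbor Recovery and Theoretical Guarantees

Translating $\mathbf Y$ changes the cost by a function of $i$ plus a function of $j$, and so leaves $W$ unchanged. We therefore set the translation to zero.

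**Assumption 1.** $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected $d$-dimensional submanifold without boundary, scaled so that its volume measure $U$ has mass one. $\mathbf X$ and $\mathbf Y$ are independent i.i.d. samples from smooth positive densities $\mu$ and $\nu$ on $\mathcal M$.

**Assumption 2.** $k$ is fixed, $n\to\infty$, and $0<\varepsilon=\varepsilon_n\le1/\log n$.

Limits of random quantities are in probability. We write $\ell=n^{-1/d}$, and set $w_n=n^{-1/2}$, $\sqrt{\log n/n}$ and $\ell$ for $d=1$, $d=2$ and $d\ge3$, respectively. The inverse $(-\Delta)^{-1}$ of the Laplace–Beltrami operator acts on the mean-zero part of a function.

Let $\mathcal K_h$ be the operator on $\mathcal M$ with kernel $(\pi h)^{-d/2}e^{-|x-y|^2/h}$. The curvature potential $\omega$ of [13] is defined by

$$\mathcal K_h\phi=\phi+\tfrac h4(\Delta\phi+\omega\phi)+O(h^2).\tag{2}$$

The population plan is the kernel $\mathcal W(x,y)=u(x)e^{-|x-y|^2/\varepsilon}u(y)$ that is doubly stochastic with respect to $U$. We identify the weights with the measures $a=\sum_i a_i\delta_{x_i}$ and $b=\sum_j b_j\delta_{y_j}$, and define the mean displacements

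$$B_j=B(y_j)=\sum_i a_iW_{ij}(x_i-y_j),\qquad m(y)=\int(x-y)\mathcal W(x,y)\,dx.$$

Finally, let $H=e^{\varepsilon\Delta/4}$ and

$$\Lambda=\tfrac\varepsilon2\nabla H(I-H^2)^{-1}=\tfrac\varepsilon2\sum_{q\ge0}\nabla H^{2q+1}.$$

**Theorem 3.1.** *There are $C,\varepsilon_0>0$, depending only on $\mathcal M$, with the following property. Let $a,b$ be any finitely supported probability measures on $\mathcal M$, and let $T$ be the optimal map from $U$ to $b$ for the squared geodesic distance. If $\varepsilon\le\varepsilon_0$ and $W_2(a,U)+W_2(b,U)\le w\le\sqrt\varepsilon$, then for all $K>0$,*

$$U\big\{y:\ |B(Ty)-m(y)-\Lambda(a-Hb)(y)|>KE\big\}\le\frac CK,\qquad E=w\Big(\big(w/\sqrt\varepsilon\big)^{1/2}+\sqrt\varepsilon\Big).$$

We will show that a typical row of $W$ selects the nearest neighbors of a displaced copy of $x_i$. Theorem 3.1 gives the displacement.

To describe the resulting score, take a unit-rate Poisson process in $\mathbb R^d$. Let $F_k(s)$ be the expected fraction of the $k$ points nearest to the origin that are also among the $k$ nearest to a fixed location at distance $s$. Then $F_k(0)=1$, and $0<F_k(s)<1$ for $s>0$. For a tangent field $\xi$, put

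$$\mathcal R_k[\xi]=\int F_k\big(|\xi|\,\nu^{1/d}\big)\,\mu\,dU.$$

**Theorem 3.2.** *Under Assumptions 1 and 2, let $\hat f_i=\mu(x_i)$ and $\hat g_j=\nu(y_j)$.*

*(a) If $d\le2$, then $\overline{R_k}\to0$.*

*(b) If $d\ge3$, $\varepsilon\gg\ell^2$ and $\varepsilon^2/\ell\to A_0<\infty$, then $R_k(\mathbf X,\mathbf Y)\to\mathcal R_k[A_0\nabla\omega/16]$.*

*(c) If $\omega$ is nonconstant, then $\overline{R_k}\to1$ if and only if $d\ge3$ and $n^{-2/d}\ll\varepsilon\ll n^{-1/(2d)}$.*

We next turn to estimated densities.

**Definition 3.3.** The kernel estimator with bandwidth $h$ and fixed *self-weight* $c\ge0$ is

$$\hat f_i\propto\hat q_i=c+\sum_{l\ne i}e^{-|x_i-x_l|^2/h},$$

and likewise for $\hat g_j$, with the same $h$ and $c$. We write $n_h=n(\pi h)^{d/2}$.

The estimator of [1] is the case $c=0$.

**Theorem 3.4.** *Under Assumptions 1 and 2, let $d\ge2$ and use Definition 3.3.*

*(a) Suppose $n_h\gg\ell^{-1/2}$ and $\varepsilon\gg\ell^2$, and if $d=2$ also $\varepsilon\gg h$. Suppose that*

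$$\frac{\varepsilon^2}\ell\to A_0,\qquad\frac h\ell\to A_1,\qquad\frac{2^{-d/2}-c}{n_h\ell}\to A_2,$$

*with finite limits. Then $R_k(\mathbf X,\mathbf Y)\to\mathcal R_k[\xi]$, where*

$$\xi=\frac{A_0}{16}\nabla\omega+\nabla(-\Delta)^{-1}(\psi_\mu-\psi_\nu),\qquad\psi_\mu=\frac{A_2-\frac14A_1\Delta\mu}{\mu}.$$

*(b) If $\mu\ne\nu$ and $w_n\ll h\ll1$, then $\overline{R_k}\not\to1$ for every choice of $\varepsilon$.*

On a curve, index each sample in cyclic order. With probability tending to one, the two points adjacent to $x_i$ can be read from the data. One is its nearest point, and the other is the nearest point making an obtuse angle with the first at $x_i$ [16].

**Theorem 3.5.** *Under Assumptions 1 and 2, let $d=1$ and $1/\hat f_i=|x_i-x_{i-1}|+|x_i-x_{i+1}|$, and likewise for $\hat g_j$. If $\varepsilon\gg n^{-2}$ and $n\varepsilon^2\to A_0<\infty$, then $R_k(\mathbf X,\mathbf Y)\to\mathcal R_k[A_0\nabla\omega/16]$.*

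Statements about $R_k(\mathbf Y,\mathbf X)$ follow by exchanging $\mu$ and $\nu$. The proofs are in Appendix A.

## 4 Consequences for Experiments

Each of the following choices gives $\overline{R_k}\to1$.

| Dimension | Density input | Bandwidth | Regularization |
|---|---|---|---|
| $1$ | spacings | none | $n^{-2}\ll\varepsilon\ll n^{-1/2}$ |
| $2$ | kernel, $c=1/2$ | $n^{-3/4}\ll h\ll n^{-1/2}$ | $h\ll\varepsilon\ll n^{-1/4}$ |
| $\ge3$ | kernel, $c=0$ | $n^{-2(d-1)/d^2}\ll h\ll n^{-1/d}$ | $n^{-2/d}\ll\varepsilon\ll n^{-1/(2d)}$ |

On surfaces, the leave-one-out estimator is exactly critical. Its two biases satisfy $A_1A_2=1/(2\pi)$, so they cannot both vanish. For $h\sim A_1n^{-1/2}$, the limit in Theorem 3.4(a) is positive, whereas exact densities give zero.

For the limit of $\overline{R_k}$ to equal one, $\psi_\mu-\psi_\nu$ must be constant. With $\phi=\nu/\mu-1$,

$$\mu\nu(\psi_\mu-\psi_\nu)=A_2\,\mu\phi+\tfrac14A_1\operatorname{div}(\mu^2\nabla\phi).\tag{3}$$

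Integrating shows that the constant must be zero. The limit is therefore strictly between zero and one, unless $\mu=\nu$ or $\phi$ is an eigenfunction of $-\mu^{-1}\operatorname{div}(\mu^2\nabla\,\cdot\,)$ with eigenvalue $4A_2/A_1$.

For $d\ge2$, the bandwidth $(\log n/n)^{1/(d+2)}$ that optimizes the entrywise bound of [1] falls under Theorem 3.4(b). It is too large for neighbor recovery.

These results are asymptotic, and we report no simulations. They do not cover boundaries or several components, both of which occur in the experiment of [1]. We also do not analyze the kernel estimator on curves, or outside the ranges of Theorem 3.4.

## Appendix A: Proofs and Related Background

Constants in $\lesssim$ do not depend on $n,\varepsilon,h$ or $w$. Unspecified integrals and norms use $U$. Gradients are regarded as vectors in $\mathbb R^D$, and $P_y$ is the projection onto $T_y\mathcal M$. Chordal and geodesic distances are comparable, and the normal part of a chord $v$ at either endpoint is $O(|v|^2)$. We write

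$$r=\sqrt\varepsilon,\quad\delta=w/r,\quad N=1+|x-y|/r,\quad G=r^{-d}N^{-d-4},\quad m_0(y)=P_ym(y),$$

and $\|\sigma\|_*=\sup\{\int\phi\,d\sigma:\|\nabla\phi\|_\infty\le1\}$.

### A.1 Auxiliary Lemmas for the Proof of Theorem 3.1

**Lemma A.1.** *For small $\varepsilon$ the following hold.*

*(a) $(\pi\varepsilon)^{d/4}u=1-\varepsilon\omega/8+O(\varepsilon^2)$ in $C^2$, and $m_0=\varepsilon^2\nabla\omega/16+O(\varepsilon^3)$ in $C^1$. Moreover,*

$$|m|\lesssim\varepsilon,\qquad\frac2\varepsilon\int(x-y)(x-y)^\top\mathcal W\,dx=P_y+O(r),\qquad\int e^{N^2/4}\mathcal W\,dx\lesssim1.$$

*(b) For unit vectors $v\in T_x\mathcal M$, the kernel of $H$ satisfies*

$$|H-\mathcal W|\lesssim rG,\qquad\big|\tfrac\varepsilon2\nabla_xH-(y-x)\mathcal W\big|\lesssim r^2G,$$

$$\Big|\tfrac\varepsilon2\nabla_y(v\cdot\nabla_xH)-\big(I-\tfrac2\varepsilon(x-y)(x-y)^\top\big)v\,\mathcal W\Big|\lesssim rG.$$

*(c) The derivatives of order $j\ge0$ of the kernels of $\Lambda$ and $\Lambda H$ are $O((r+|x-y|)^{1-d-j})$. Also, $U\{|\Lambda\sigma|>K\}\lesssim\|\sigma\|_*/K$.*

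*Proof.* (a) By Laplace's method, (2) extends to a full expansion in powers of $h$, valid in every $C^j$. Solving order by order gives $\tilde u=1-\varepsilon\omega/8+\cdots$, polynomial in $\varepsilon$, with $\tilde u\,\mathcal K_\varepsilon\tilde u=1+O(\varepsilon^{d+3})$ in $C^2$.

The operator $\Pi\phi=\tilde u\,\mathcal K_\varepsilon(\tilde u\phi)$ is positive semidefinite on $L^2$ and bounded on $L^\infty$. Its norm from $L^2$ to $L^\infty$ is $O(\varepsilon^{-d/4})$. Hence $(I+\Pi)^{-1}=I-\Pi(I+\Pi)^{-1}$ has norm $O(\varepsilon^{-d/4})$ on $L^\infty$. The equation $e^{-\phi}=\Pi e^\phi$ reads

$$(I+\Pi)\phi=(1-\Pi1)+(e^{-\phi}-1+\phi)-\Pi(e^\phi-1-\phi).$$

By contraction it has a solution with $\|\phi\|_\infty\lesssim\varepsilon^{3+3d/4}$. Differentiating $e^{-\phi}=\Pi1+\Pi(e^\phi-1)$ twice gives $\|\phi\|_{C^2}\lesssim\varepsilon^2$. Thus $u=(\pi\varepsilon)^{-d/4}\tilde ue^\phi$ has the stated expansion.

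Differentiating $\int\mathcal W\,dx=1$ gives $m_0=-\frac\varepsilon2\nabla\log u$. The remaining claims are Gaussian moment estimates in normal coordinates.

(b) We use the heat parametrix [17, Theorem 2.30]. Up to any prescribed power of $\tau$, in any $C^j$, the kernel $p_\tau$ of $e^{\tau\Delta}$ equals $(4\pi\tau)^{-d/2}e^{-\mathrm{dist}^2/4\tau}$ times a smooth amplitude $1+O(\tau+\mathrm{dist}^2)$ supported near the diagonal. Differentiate this at $\tau=\varepsilon/4$. The bounds follow from (a), $\mathrm{dist}^2=|x-y|^2+O(|x-y|^4)$, and $\exp_x^{-1}y=y-x+O(|x-y|^2)$.

(c) The parametrix gives $|\nabla^jp_\tau|\lesssim(\sqrt\tau+|x-y|)^{-d-j}$ for $\tau\le1$. Derivatives decay exponentially for $\tau\ge1$. Summing over the times in the series for $\Lambda$ or $\Lambda H$ proves the kernel bounds when $d+j>1$. For $d=1$ and $j=0$, use instead the bound $|\nabla p_\tau|\lesssim\mathrm{dist}\cdot\tau^{-3/2}e^{-\mathrm{dist}^2/C\tau}$ on the circle.

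The operator $\Lambda\operatorname{div}$ thus has a Calderón–Zygmund kernel, uniformly in $\varepsilon$. Its $L^2$ norm is at most $\sup_{s>0}s/\sinh s=1$. It is therefore uniformly of weak type $(1,1)$ [18, Chapter I]. By Hahn–Banach, $\sigma$ is the divergence of a vector measure of mass $\|\sigma\|_*$. The weak-type bound extends to measures because the kernel is smooth. ∎

Let $S,T$ be any maps pushing $U$ to $a,b$. Put $s=S-\mathrm{id}$ and $t=T-\mathrm{id}$, and suppose $\|s\|_2+\|t\|_2\le w$. The measures

$$\gamma=\mathcal W(x,y)\,dx\,dy,\qquad\gamma'=W(Sx,Ty)\,dx\,dy=e^z\gamma$$

both have marginals $U$. By (1), $z=\Theta+\kappa_1-\kappa_2$, where

$$\Theta=\Phi(x)+\Psi(y),\qquad\kappa_1=\tfrac2\varepsilon(y-x)\cdot(s(x)-t(y)),\qquad\kappa_2=\tfrac1\varepsilon|s(x)-t(y)|^2,$$

with $\Phi=\log(\alpha\circ S/u)$ and $\Psi=\log(\beta\circ T/u)$. Since the marginals agree,

$$J:=\mathrm{KL}(\gamma'\|\gamma)+\mathrm{KL}(\gamma\|\gamma')=\int(\kappa_1-\kappa_2)\,d(\gamma'-\gamma).\tag{4}$$

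With $m'(y)=\int(x-y)e^z\mathcal W\,dx$, we also have

$$B(Ty)=m'(y)+\int(s(x)-t(y))\,e^z\mathcal W\,dx.\tag{5}$$

**Lemma A.2.** *With no restriction on $\delta$,*

$$\|m'-m\|_2^2\lesssim\varepsilon J,\qquad J\lesssim\delta^2,\qquad\int N^2\,d|\gamma'-\gamma|\lesssim\delta+\delta^2,\qquad\|B\circ T\|_2\lesssim\varepsilon+w.$$

*Proof.* By Lemma A.1(a), the conditional laws of $\gamma$ are sub-Gaussian at scale $r$. The variational formula for entropy gives

$$|m'(y)-m(y)|^2\lesssim\varepsilon\,\mathrm{KL}\big(\gamma'(\cdot|y)\,\|\,\gamma(\cdot|y)\big).$$

Integration proves the first bound, and the same holds with $x$ and $y$ exchanged. Cauchy–Schwarz in (4) then yields $J\lesssim\delta\sqrt J+\delta^2$, which proves the second.

For the third, take $\phi=N^2/8$ in the weighted Pinsker inequality [19],

$$\int\phi\,d|\gamma'-\gamma|\le\Big(\tfrac32+\log\int e^{2\phi}d\gamma\Big)\big(\sqrt{\mathrm{KL}(\gamma'\|\gamma)}+\tfrac12\mathrm{KL}(\gamma'\|\gamma)\big).$$

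The last bound follows from (5). ∎

### A.2 Proof of Theorem 3.1

Take $S,T$ optimal. Now $\delta\le1$ and $E=w(\sqrt\delta+r)$.

**Step 1: the nonlinear remainder.** Write

$$e^z-1=\Theta+\kappa_1+Q,\qquad Q=(e^z-1-z)-\kappa_2.\tag{6}$$

The nonnegative function $e^z-1-z$ has $\gamma$-integral $\mathrm{KL}(\gamma\|\gamma')$, so $\int|Q|\,d\gamma\lesssim\delta^2$. Also $\int N^2|\kappa_1|\,d\gamma\lesssim\delta$. Lemma A.2 and (6) then give $\int|\Theta|\,d\gamma\lesssim\delta$.

We need this last bound with a heavier tail. Choose a smooth Markov kernel $Z(x,y)$ supported in $|x-y|\le r$, with $Z+r|\nabla_xZ|\lesssim\mathcal W$. Let $\tilde\Phi=-\int Z\Psi\,dy$. Then $\Phi-\tilde\Phi=\int Z\Theta\,dy$ and $\nabla\tilde\Phi=-\int\nabla_xZ\,\Theta\,dy$, so

$$\|\Phi-\tilde\Phi\|_1+r\|\nabla\tilde\Phi\|_1\lesssim\delta.$$

Integrate along minimizing geodesics, using that the geodesic flow preserves Liouville measure. This gives

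$$\iint N^2G\,|\tilde\Phi(x)-\tilde\Phi(y)|\lesssim r\|\nabla\tilde\Phi\|_1\int_{\mathbb R^d}\frac{|v|\,dv}{(1+|v|)^{d+2}}\lesssim\delta.$$

Now use the identity

$$\Theta=(\Phi-\tilde\Phi)(x)+(\tilde\Phi(x)-\tilde\Phi(y))+(\Psi+\tilde\Phi)(y).$$

Taking $L^1(\gamma)$ norms shows that $\|\Psi+\tilde\Phi\|_1\lesssim\delta$. Taking norms with weight $N^2G$ then shows that

$$\iint N^2G\,|\Theta|\lesssim\delta.\tag{7}$$

By (6), (7) and Lemma A.2, $\int N^2|Q|\,d\gamma\lesssim\delta$. Cauchy–Schwarz gives

$$r\int N|Q|\,d\gamma\lesssim r\delta^{3/2}\le E.\tag{8}$$

**Step 2: the linear equation.** Let $\|\nabla\phi\|_\infty\le1$ and $\phi^\circ(x,y)=\phi(x)-H\phi(y)$. Then $|\phi^\circ|\lesssim rN$, and $\nabla H\phi$ and $\nabla H^2\phi$ are $O(1/r)$ in $C^1$. Equality of the marginals gives

$$\int\phi^\circ(\Theta+\kappa_1+Q)\,d\gamma=0.$$

By Lemma A.1(b) and (7),

$$\int\phi^\circ\Theta\,d\gamma=\iint\phi^\circ\Theta H+O(rw)=\int\phi\,(I-H^2)\Phi+O(rw).$$

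By Lemma A.1(b) and then Taylor's formula,

$$\begin{aligned}\int\phi^\circ\kappa_1\,d\gamma&=\iint\phi^\circ\big(s(x)\cdot\nabla_xH+t(y)\cdot\nabla_yH\big)+O(rw)\\&=-\int s\cdot\nabla H^2\phi+\int t\cdot\nabla H\phi+O(rw)\\&=\int\phi\,(Hb-H^2a)+O(rw+w\delta).\end{aligned}$$

The $Q$ term is bounded by (8). Hence

$$(I-H^2)(\Phi+a)=a-Hb+\sigma,\qquad\|\sigma\|_*\lesssim E.\tag{9}$$

**Step 3: the displacement.** All errors in this step are in $L^1(dy)$. We may replace $s(x)e^z$ by $s(x)$ in (5), because

$$\int|s||e^z-1|\,d\gamma\le\Big(\int|s|^2(e^{z/2}+1)^2d\gamma\Big)^{1/2}\Big(\int(e^{z/2}-1)^2d\gamma\Big)^{1/2}\le2w\sqrt J\lesssim w\delta.$$

Insert (6) into $m'$ and use (8). This gives

$$B(Ty)=m(y)+\int(x-y)\Theta\,\mathcal W\,dx+\int\big(I-\tfrac2\varepsilon(x-y)(x-y)^\top\big)(s(x)-t(y))\,\mathcal W\,dx+O(E).$$

The first integral is $\frac\varepsilon2\nabla H\Phi+O(rw)$, by Lemma A.1(b) and (7). The $t$ term is pointwise $O(r|t|+|t|^2)$, by Lemma A.1(a).

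In the $s$ term, discard the normal part of $s$ at cost $O(w^2)$. Lemma A.1(b) turns the rest into $\frac\varepsilon2\int\nabla_y(s\cdot\nabla_xH)\,dx+O(rw)$. Since $\sup_x\int|\nabla_x^2\nabla_yH|\,dy\lesssim r^{-3}$, Taylor's formula shows that this equals $\frac\varepsilon2\nabla Ha+O(E)$.

Combining these estimates with (9),

$$B\circ T=m+\tfrac\varepsilon2\nabla H(\Phi+a)+O(E)=m+\Lambda(a-Hb)+\Lambda\sigma+O(E).$$

Lemma A.1(c) and Markov's inequality finish the proof. ∎

We record one more consequence of Step 1. The function

$$g(y)=-\varepsilon\log\sum_ia_i\alpha_ie^{-|x_i-y|^2/\varepsilon}$$

is uniformly Lipschitz, and $g\circ T=\varepsilon\Psi+\varepsilon\log u$. Poincaré's inequality for $\tilde\Phi$ shows that $g$ is within $O(w+\varepsilon^2)$ of a constant in $L^1$. Therefore, when $w\le r\to0$,

$$\max_{j,l}|\varepsilon\log\beta_j-\varepsilon\log\beta_l|\to0.\tag{10}$$

### A.3 Auxiliary Definition and Lemmas for the Proofs of Theorems 3.2, 3.4 and 3.5

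**Definition A.3.** A property holds *for most* indices if the fraction at which it fails tends to zero in probability. An $o(\rho)$ bound holds for most indices if the bound $\eta\rho$ does for every fixed $\eta>0$. For a possibly random tangent field $V$, condition $\mathcal C(V,\rho)$ means that for each fixed $K$ and most $i$,

$$\max_{j:\,|y_j-x_i|\le K\ell}\big(|P_{y_j}B_j-V(x_i)|+\rho|B_j|\big)=o(\rho).$$

We use three elementary facts.

1. A set of indices of $b$-mass $o_P(1)$ has $o_P(n)$ elements. Indeed, for all our weights, $1/(nb_j)$ is tight when $j$ is uniformly random.
2. If $o_P(n)$ points of either sample are marked, most $x_i$ have no marked point within $K\ell$. This follows from Cauchy–Schwarz, since the counts in such balls have bounded second moments.
3. The process $(\mathbf Y-x_1)/\ell$ converges locally to a Poisson process of intensity $\nu(x_1)$ on $T_{x_1}\mathcal M$. The limits at $x_1$ and $x_2$ are independent.

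**Lemma A.4.** *Let $\ell\le w\to0$ be deterministic, with $W_2(a,U)+W_2(b,U)=O_P(w)$. Put $L=\Lambda(a-Hb)$.*

*(a) If $w\ll r$ and $\rho\gg E$, then $\mathcal C(m_0+L,\rho)$ holds. So does $\mathcal C(m_0+L',\rho)$ for any $O(\rho)$-Lipschitz tangent field $L'$ with $\|L-L'\|_1=o_P(\rho)$.*

*(b) Suppose $r=O(w)$. Suppose a smooth function $\chi_a$ satisfies*

$$\|\nabla\chi_a\|_{C^1}=o_P(1),\qquad\|\nabla\chi_a\|_2=O_P(w),\qquad W_2\big(a,(1-\Delta\chi_a)U\big)=o_P(w),$$

*and likewise $\chi_b$. Then $\mathcal C(\nabla\chi_a-\nabla\chi_b,w)$ holds.*

*Proof.* (a) Let $L^*(y)$ be the supremum of $|\nabla L|$ on the geodesic ball of radius $r$ about $y$. Since $\|a-Hb\|_*=O_P(w)$, Lemma A.1(c) with $j=2$ gives $\|L^*\|_1=O_P(\delta)$.

For $y\sim U$, the field $m_0+L$ therefore varies by $O_P(w\delta+w\varepsilon^2)=O_P(E)$ between $y$ and any point within $K\ell$ of $Ty$. Also $(P_{Ty}-P_y)B(Ty)=O_P(w(\varepsilon+w))=O_P(E)$, and $B(Ty)=o_P(1)$. Apply Theorem 3.1 and facts 1 and 2. For the second claim, replace $L(y)$ by $L'(y)$ before moving the point.

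(b) We suppress the subscript $P$. The time-one flow of $\nabla\chi_a/(1-\tau\Delta\chi_a)$, $0\le\tau\le1$, pushes $U$ to $(1-\Delta\chi_a)U$. By Grönwall's inequality it moves $x$ by $\nabla\chi_a(x)+o(|\nabla\chi_a(x)|)$. Composing with an optimal map gives $S$ with $\|s-\nabla\chi_a\|_2=o(w)$. Construct $T$ in the same way, and let $\chi=\chi_a-\chi_b$.

Lemma A.2 gives $\int|x-y|^2d(\gamma+\gamma')=O(w^2)$. Hence $s(x)-t(y)=\nabla\chi(y)+o(w)$ in $L^2(\gamma+\gamma')$. By Taylor's formula,

$$\varepsilon(\kappa_1-\kappa_2)=2\chi(y)-2\chi(x)-|\nabla\chi(y)|^2+o(w^2)\quad\text{in }L^1(\gamma+\gamma').$$

Each explicit term depends on one variable, so (4) gives $\varepsilon J=o(w^2)$. Lemma A.2 and (5) now give $\|B\circ T-\nabla\chi\|_2=o(w)$. Since $\nabla\chi$ is $o(1)$-Lipschitz, we conclude as in (a). ∎

**Lemma A.5.**

*(a) Suppose $\mathcal C(V,\rho)$ holds with $\rho\gg\ell$. For each $\eta>0$, all but $o_P(n)$ of the rows with $|V(x_i)|\ge\eta\rho$ satisfy $\mathrm{Top}_k(i)\cap\mathrm{NN}_k(x_i)=\emptyset$.*

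*(b) Suppose $w\ll r$, with $w$ as in Lemma A.4, and $\mathcal C(\ell\xi,\ell)$ holds for a fixed continuous tangent field $\xi$. Then $R_k(\mathbf X,\mathbf Y)\to\mathcal R_k[\xi]$.*

*Proof.* Given the data, let $Z_j$ equal $(x_i-y_j-B_j)/r$ with probability $a_iW_{ij}$. It is centered, so $\Gamma_j(v)=\varepsilon\log\mathbb Ee^{2v\cdot Z_j/r}$ is convex, nonnegative and zero at the origin. For $v=y_l-y_j$,

$$\varepsilon\log\frac{W_{il}}{W_{ij}}=2v\cdot(x_i-y_j-B_j)-\Gamma_j(v).\tag{11}$$

Indeed, by (1) the two sides differ by a quantity independent of $i$, and the constraint on column $l$ shows that it is zero. We also have $v\cdot B_j=v\cdot P_{y_j}B_j+O(|v|^2|B_j|)$.

(a) Choose $K_0$ large and then $K$ large. By fact 3, the following hold with probability arbitrarily close to one:

- The $k$ nearest neighbors of $x_i$ lie within $K_0\ell$ of it.
- For every unit tangent vector $e$, at least $k$ points $y_j$ within $K\ell$ of $x_i$ satisfy $(x_i-y_j)\cdot e\ge(K_0+1)\ell$.

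Take $e$ in the direction of $V(x_i)$. For each such $y_j$ and each true neighbor $y_l$, the right side of (11) is at most $-2\ell|V(x_i)|+o(\ell\rho)<0$. So $k$ entries of the row exceed the entry of every true neighbor.

(b) If $Ty=y_j$, then $Z_j$ has the law of $(x-y+s(x)-t(y)-B_j)/r$ under $\gamma'(dx|y)$. By Lemma A.2, $\gamma'-\gamma\to0$ in total variation, and $s$, $t$ and $B\circ T$ are $o_P(r)$ in $L^2$. Hence, for most $j$, we have $B_j=o(r)$ and the law of $Z_j$ is within $o(1)$ of $\mathcal N(0,P_{y_j}/2)$ in the Prokhorov metric.

Write $\mathbb Ee^\zeta=1+\mathbb E(e^\zeta-1-\zeta)$ for $\zeta=2v\cdot Z_j/r$, and restrict the nonnegative integrand to bounded $Z_j$. For most $j$ and all chords $v$ from $y_j$, this yields

$$\Gamma_j(v)\ge(1-o(1))|v|^2\quad(|v|\le2K\ell),\qquad\Gamma_j(v)\ge c_1\min(|v|^2,r|v|)\quad(|v|\le c_0).\tag{12}$$

Here $c_0$ is chosen so that $|P_{y_j}v|\ge|v|/2$. The second bound is first proved for all vectors in this cone with $|v|\le r$, and then extended by convexity.

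Put $x_i^*=x_i-\ell\xi(x_i)$. For most $i$ and all $y_j,y_l$ within $K\ell$ of $x_i$, (11) and (12) give

$$\varepsilon\log(W_{il}/W_{ij})\le|x_i^*-y_j|^2-|x_i^*-y_l|^2+o(\ell^2).$$

Exchanging $j$ and $l$ shows that equality holds, up to $o(\ell^2)$.

It remains to exclude distant points. Choose $K_0>\|\xi\|_\infty$ so that, with probability close to one, the $k+1$ points nearest to $x_i^*$ lie within $K_0\ell$ of it. Let $y_j$ be the nearest, let $K\ge4K_0$, and suppose $|y_l-x_i|>K\ell$. Then $|v|\ge K\ell/2$.

If $|v|\le c_0$, the right side of (11) is at most

$$3K_0\ell|v|-\tfrac12c_1\min(|v|^2,r|v|),$$

which is below $-2K_0^2\ell^2$ for large $K$ and $n$. If $|v|>c_0$, then (1) and (10) bound the left side by $-c_0^2/2$. In both cases $y_l$ ranks below the $k$ points nearest to $x_i^*$.

The Poisson limit has no ties, so $\mathrm{Top}_k(i)=\mathrm{NN}_k(x_i^*)$ for most $i$. By fact 3, the average of $|\mathrm{NN}_k(x_i^*)\cap\mathrm{NN}_k(x_i)|/k$ has mean tending to $\mathcal R_k[\xi]$ and variance tending to zero. ∎

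Finally, let $(e_p,\lambda_p)_{p\ge1}$ be the nonconstant orthonormal eigenpairs of $-\Delta$, and set

$$\|\sigma\|_{(\tau)}^2=\sum_{p\ge1}\lambda_p^{-1}e^{-2\tau\lambda_p}\sigma(e_p)^2.$$

We have $W_2(a,e^{\tau\Delta}a)\lesssim\sqrt\tau$. By [20], $W_2(a',a'')\lesssim\|a'-a''\|_{(0)}$ for probability measures with $a''\ge U/2$. These facts and the spectral form of $\Lambda$ give

$$W_2(a,U)\lesssim\ell+\|a\|_{(\ell^2)},\qquad\|\Lambda\sigma\|_2+\|\Lambda H\sigma\|_2\lesssim\|\sigma\|_{(\varepsilon/8)}.\tag{13}$$

If $\sup_p\mathbb E\,\sigma(e_p)^2\lesssim1/n$, Weyl's law gives

$$\|\sigma\|_{(\ell^2)}=O_P(w_n),\qquad\text{and for }d\ge3,\quad\|\sigma\|_{(\varepsilon/8)}=O_P\big(\ell(\ell/r)^{d/2-1}\big).\tag{14}$$

### A.4 Proof of Theorem 3.2

The measure $\tilde a=n^{-1}\sum_i\delta_{x_i}/\mu(x_i)$ has mean $U$, and $a=(1+o_P(1))\tilde a$. The same holds for $\tilde b$. Both satisfy the hypothesis of (14), so we may take $w=w_n$.

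**Part (b).** Here $w=\ell\ll r$ and $E=o(\ell)$. By (13) and (14), $\|L\|_2=o_P(\ell)$. Apply Lemma A.4(a) with $L'=0$, followed by Lemmas A.1(a) and A.5(b).

**Part (a).** Passing to subsequences, we may assume that $r\gg w_n$ or $r=O(w_n)$.

*Case $r\gg w_n$.* Set $\rho^2=1/n$ if $d=1$, and $\rho^2=\log(1/\varepsilon)/n$ if $d=2$. Then $\rho\gg\ell$ and $\rho\gg E$. For $d=2$ the latter follows from $\varepsilon\log n\le1$, treating $\varepsilon\le n^{-1/2}$ and $\varepsilon>n^{-1/2}$ separately. So $\mathcal C(V,\rho)$ holds with $V=m_0+\Lambda a-\Lambda Hb$.

The kernel of $\Lambda H$ is a Riemann sum, of step $\varepsilon/2$, for the gradient $\int_0^\infty\nabla p_\tau\,d\tau$ of the Green function. Its error is at most

$$\varepsilon\int_0^\infty|\nabla\Delta p_\tau|\,d\tau\lesssim\varepsilon|x-y|^{-d-1}.$$

The kernel therefore has size $\asymp|x-y|^{1-d}$ for $Cr\le|x-y|\le1/C$.

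Given $\mathbf X$, the vector $\Lambda H\tilde b(x_1)$ is thus a sum of independent centered terms, each $O(r^{1-d}/n)=o(\rho)$, with total variance $\asymp\rho^2$. Apply the Berry–Esseen theorem to its coordinate of largest variance. Since $m_0+\Lambda a$ depends only on $\mathbf X$, and normalizing $\tilde b$ costs $o_P(\rho)$,

$$\mathbb P\big(|V(x_1)|<\eta\rho\big)\le C\eta+o(1).\tag{15}$$

Lemma A.5(a), with $\eta\to0$, gives $R_k\to0$.

*Case $r=O(w_n)$.* Set $\tau=n^{-1}\log^3n$ and $\chi_a=(-\Delta)^{-1}e^{\tau\Delta}a$, and likewise $\chi_b$. The kernel $\int_\tau^\infty\nabla p_{\tau'}\,d\tau'$ obeys the bounds of Lemma A.1(c) with $\sqrt\tau$ in place of $r$. Bernstein's inequality on a polynomially fine net gives

$$\|\nabla\chi_a\|_{C^1}=O_P\Big(\sqrt{\log n/(n\tau^{d/2})}\Big)=o_P(1).$$

By (14), $\|\nabla\chi_a\|_2=O_P(w_n)$. With probability tending to one, $e^{\tau\Delta}a=1-\Delta\chi_a\ge1/2$, and then

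$$W_2(a,e^{\tau\Delta}a)\lesssim\ell+\big\|(e^{\ell^2\Delta}-e^{\tau\Delta})\tilde a\big\|_{(0)}.$$

By Weyl's law, the last norm has second moment $O(\sqrt\tau/n)$ if $d=1$, and $O(\log\log n/n)$ if $d=2$. Both are $o(w_n^2)$. Lemma A.4(b) gives $\mathcal C(V,w_n)$ with $V=\nabla\chi_a-\nabla\chi_b$.

The present kernel differs from the gradient of the Green function by $O(\tau|x-y|^{-d-1})$. The argument above therefore proves (15) with $\rho=w_n$, and again $R_k\to0$.

**Part (c).** By (a) and (b), it remains to prove failure for $d\ge3$ along subsequences with $\varepsilon^2\gg\ell$ or $\varepsilon\le C_0\ell^2$. In the first case $\mathcal C(\varepsilon^2\nabla\omega/16,\varepsilon^2)$ holds, and Lemma A.5(a) applies on the nonempty open set where $\nabla\omega\ne0$.

Suppose that $\varepsilon\le C_0\ell^2$ and $R_k\to1$. Fix a small $c_0>0$. Call row $i$ *good* if

$$\mathrm{Top}_k(i)=\mathrm{NN}_k(x_i)\qquad\text{and}\qquad\sum_{j:\,|y_j-x_i|\le c_0}b_jW_{ij}\ge\tfrac12.$$

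By Lemma A.2, $\sum_{i,j}a_ib_jW_{ij}|x_i-y_j|^2=O_P(\ell^2)$, so most rows are good. By fact 2, all rows within $20\ell$ of a uniformly chosen sample point $x_0\in\mathbf X$ are good with probability tending to one.

Consider the event on which:

- every point of $\mathcal M$ within $20\ell$ of $x_0$ has a point of $\mathbf X$ and $k$ points of $\mathbf Y$ within distance $\ell$;
- for all $R\ge1$, at most $K_1R^d$ points of $\mathbf Y$ lie within $R\ell$ of $x_0$;
- at least $K_2$ points of $\mathbf X$ lie within $\ell$ of $x_0$.

For a large fixed $K_1$ and any fixed $K_2$, its probability is bounded away from zero. This follows from the Poisson limits, a Chernoff bound over dyadic $R$, and independence of the samples. Work on this event, with all nearby rows good. Each such row attains its maximum within $\ell$ of its own point.

Let $|x_i-x_0|\le\ell$ and $100\ell\le|y_j-x_i|\le c_0$. Choose $x_{i'}$ within $\ell$ of the point at distance $10\ell$ along the geodesic from $x_i$ to $y_j$. Let $j'$ maximize row $i'$. Then $(x_{i'}-x_i)\cdot(y_j-y_{j'})\ge6\ell|y_j-x_i|$, and (1) gives

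$$W_{ij}=W_{ij'}\frac{W_{i'j}}{W_{i'j'}}e^{-2(x_{i'}-x_i)\cdot(y_j-y_{j'})/\varepsilon}\le e^{-|y_j-x_i|/(C_0\ell)}\max_lW_{il}.$$

Sum over $j$, using the counting bound and $a_i,b_j\asymp1/n$. Since row $i$ is good, we obtain $a_i\max_lW_{il}\ge c_2>0$, with $c_2$ independent of $K_2$.

These maxima all lie in the at most $2^dK_1$ columns within $2\ell$ of $x_0$. The column constraints force $c_2K_2\le2^dK_1$, which is false for large $K_2$. ∎

### A.5 Proof of Theorem 3.4

In both parts, $h\to0$ and $n_h\gg\ell^{-1/2}$. Put $\mu_h=\mathcal K_h\mu$ and $\zeta_i=\hat q_i/(n_h\mu_h(x_i))-1$. Conditionally on $x_i$, Bernstein's inequality gives $|\zeta_i|\le\bar\zeta:=C\sqrt{\log n/n_h}$ with probability $1-O(n^{-10})$.

Let $\Omega(\zeta)=\zeta^2/(1+\zeta)$ on $[-\bar\zeta,\bar\zeta]$, extended continuously by constants, and define

$$\tilde a=\frac1n\sum_i\frac{1-\zeta_i+\Omega(\zeta_i)}{\mu_h(x_i)}\,\delta_{x_i}.$$

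With probability tending to one, $a=\tilde a/\tilde a(\mathcal M)$, and $\tilde a(\mathcal M)\to1$.

*The mean.* Conditionally on $x_i$, the moments of a sum of independent terms give

$$\mathbb E\zeta_i=\frac c{n_h\mu_h}-\frac1n,\qquad\mathbb E\zeta_i^2=\frac{2^{-d/2}}{n_h\mu}+O\Big(\frac h{n_h}+\frac1n+\frac1{n_h^2}\Big),\qquad|\mathbb E\zeta_i^3|+\mathbb E\zeta_i^4\lesssim n_h^{-2}.$$

The truncation is negligible because $|\zeta_i|\lesssim n$. By (2), $\mathbb E\tilde a$ has density

$$1-\frac h4\Big(\frac{\Delta\mu}\mu+\omega\Big)+\frac{2^{-d/2}-c}{n_h\mu}+O\big(h^2+n_h^{-2}+n^{-1}\big).\tag{16}$$

*The variance.* We claim that

$$\operatorname{Var}\tilde a(e_p)\lesssim\frac1n\big(\min(1,h\lambda_p)+\bar\zeta^2\big).\tag{17}$$

Apply the Hoeffding decomposition to the part containing $1-\zeta_i$. Its linear term is the centered sample mean of

$$\frac{2e_p}{\mu_h}-\frac{c\,e_p}{n_h\mu_h^2}-\frac{n-1}n\Big(\frac{e_p}{\mu_h}+\mathcal K_h\frac{e_p\mu}{\mu_h^2}\Big)=(I-\mathcal K_h)\frac{e_p}\mu+O_{L^2}(h+n_h^{-1}).$$

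It satisfies (17) because $\|(I-\mathcal K_h)\phi\|_2\lesssim\min(\|\phi\|_2,\sqrt h\|\phi\|_{H^1})$. The degenerate term has variance $O(1/(nn_h))$.

For the remaining part, note that $|\Omega|\lesssim\bar\zeta^2$ and $\operatorname{Lip}\Omega\lesssim\bar\zeta$. Resampling $x_1$ changes this part by at most a constant times

$$\frac{\bar\zeta^2}n|e_p(x_1)|+\frac{\bar\zeta}{n^2}\sum_{i\ge2}|e_p(x_i)|\,\mathcal K_h(x_i,x_1),$$

plus the same expression for the new point. This has second moment $O(\bar\zeta^2/n^2)$. The Efron–Stein inequality completes the proof of (17).

**Part (a).** By (13), (14), (16) and (17), we may take $w=w_n$. Then $w\ll r$ and $E=o(\ell)$. For $d=2$ this holds because $n^{-3/4}\ll\varepsilon\lesssim n^{-1/4}$.

Next, $\|\tilde a-\mathbb E\tilde a\|_{(\varepsilon/8)}=o_P(\ell)$. For $d\ge3$ this is (14). For $d=2$, (17) and Weyl's law give

$$\mathbb E\|\tilde a-\mathbb E\tilde a\|_{(\varepsilon/8)}^2\lesssim\frac1n\Big(\frac h\varepsilon+\frac{\log^2n}{n_h}\Big)=o(\ell^2).$$

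The operators $\Lambda$ and $\Lambda H$ are uniformly bounded on $L^2$ and converge strongly to $\nabla(-\Delta)^{-1}$. The $\omega$ terms in (16) therefore cancel between the two samples, and

$$L=\ell\,\nabla(-\Delta)^{-1}(\psi_\mu-\psi_\nu)+o_P(\ell)\quad\text{in }L^2.$$

Lemmas A.4(a) and A.5(b) give the result.

**Part (b).** Here $n_h^{-1}=o(h)$, and we may take $w=h$. Let $\chi_a=-\frac h4(-\Delta)^{-1}(\Delta\mu/\mu+\omega)$, and likewise $\chi_b$. Then $\nabla\chi_a-\nabla\chi_b=h\xi_1$ for a fixed field $\xi_1$. By (3) with $A_1=1$ and $A_2=0$, this field vanishes identically only if $\mu=\nu$.

Equations (16) and (17), with the bounds leading to (13) and (14), give

$$W_2\big(a,(1-\Delta\chi_a)U\big)=o_P(h),$$

and the same for $b$. When $r\gg h$ they also give $\|L-h\xi_1\|_2=o_P(h)$.

Along a subsequence, one of the two parts of Lemma A.4 now yields $\mathcal C(\varepsilon^2\nabla\omega/16+h\xi_1,\ h+\varepsilon^2)$. Exchanging the samples reverses the sign of $\xi_1$. Along a further subsequence, the two fields divided by $h+\varepsilon^2$ converge uniformly, and their limits cannot both vanish. Lemma A.5(a) gives $\overline{R_k}\not\to1$. ∎

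### A.6 Proof of Theorem 3.5

Let $l_i$ be the lengths of the arcs $I_i$ between consecutive points of $\mathbf X$. Since $\mu$ is bounded below, $\mathbb E\sum_il_i^3\lesssim n^{-2}$. Let $a^\circ$ give each point half the length of each adjacent arc. A chord and its arc differ in length by $O(l_i^3)$, so

$$W_2^2(a^\circ,U)+\|a-a^\circ\|_{TV}+W_2^2(a,a^\circ)\lesssim\sum_il_i^3.$$

We may therefore take $w=\ell=1/n$, and $E=o(\ell)$.

The trapezoidal rule satisfies $|\int\phi\,d(a^\circ-U)|\le\frac18\sum_il_i^2\int_{I_i}|\phi''|$. Apply this to the kernel of $\Lambda$, and use Lemma A.1(c) with $j=2$ and $j=0$. This gives

$$\|\Lambda a\|_1\lesssim r^{-1}\sum_il_i^3=O_P(\ell^2/r)=o_P(\ell).$$

The same bound holds for $\Lambda Hb$. Lemma A.4(a) with $L'=0$ and Lemma A.5(b) complete the proof. ∎

## References

1. K. Li, Y. Kluger, B. Landa. Density-reweighted entropic optimal transport: decoupling geometry from sampling density. arXiv:2608.16506.
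2. G. Carlier, L. Chizat, M. Laborde. Displacement smoothness of entropic optimal transport. arXiv:2210.00225.
3. Z. Goldfeld, K. Kato, G. Rioux, R. Sadhu. Limit theorems for entropic optimal transport maps and the Sinkhorn divergence. arXiv:2207.08683.
4. V. Divol, J. Niles-Weed, A.-A. Pooladian. Tight stability bounds for entropic Brenier maps. arXiv:2404.02855.
5. G. Mordant. The statistics of entropic optimal transport with decreasing regularisation. arXiv:2412.12007.
6. P. K. Leung, R. Okada, S. L.-H. Wong. Minimax estimation in entropic optimal transport. arXiv:2612.36049.
7. M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.
8. L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. arXiv:1611.04960.
9. L. Ambrosio, F. Glaudo. Finer estimates on the 2-dimensional matching problem. arXiv:1810.07002.
10. L. Ambrosio, F. Glaudo, D. Trevisan. On the optimal map in the 2-dimensional random matching problem. *Discrete Contin. Dyn. Syst.* 39, 2019.
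11. B. Delyon, F. Portier. Integral approximation by kernel smoothing. *Bernoulli* 22, 2016.
12. S. Yakowitz, J. Krimmel, F. Szidarovszky. Weighted Monte Carlo integration. *SIAM J. Numer. Anal.* 15, 1978.
13. R. Coifman, S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.
14. N. Marshall, R. Coifman. Manifold learning with bi-stochastic kernels. *IMA J. Appl. Math.* 84, 2019.
15. B. Landa, X. Cheng. Robust inference of manifold density and geometry by doubly stochastic scaling. *SIAM J. Math. Data Sci.* 5, 2023.
16. T. Dey, P. Kumar. A simple provable algorithm for curve reconstruction. *SODA*, 1999.
17. N. Berline, E. Getzler, M. Vergne. *Heat Kernels and Dirac Operators*. Springer, 1992.
18. E. Stein. *Harmonic Analysis*. Princeton University Press, 1993.
19. F. Bolley, C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse Math.* 14, 2005.
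20. R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 2018.
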